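\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exn}{Example}

\def\proof{\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .3cm}
\def\bu{\mathbf{u}}
\def\bP{\mathbf{P}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\Var{\mathrm{Var}}

\begin{document}

\title{The Price of Limited Independence in Multi-period Mean-Variance Portfolio Selection with Intertemporal Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field formulation of Cui, Li and Li solves the multi-period mean-variance problem with intertemporal restrictions from two moments of the returns, provided that the returns are independent over time. We determine how far this independence can be weakened. Suppose that the weights on discounted wealth and the one-period Sharpe ratios are bounded above and away from zero, so that the optimal value over $T$ periods has order $T^3$. If the returns are only $k$-wise independent and only two moments are known, the best guaranteed value has order $T^2$ for $k=2,3$ and order $T^{3-2^{2-k}}$ for $4\le k\le T$, with constants independent of $k$. Hence $(\log_2\log_2T-O(1))$-wise independence is necessary and sufficient for keeping a constant fraction of the value. The upper bound holds for every policy in one finite arbitrage-free market, and an explicit nonlinear policy attains its order. The original mean-field policy has no finite guarantee even when $k=T-1$.
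\end{abstract}

\section{Introduction}

A mean-field formulation treats the expected state and the deviation from it as two separate state variables. In portfolio selection this divides the investor's task in two. One control raises the expected wealth, and a second control works off the deviations that the first one creates. The second task is carried out with risky assets, so it creates further deviations, which must be worked off in turn. This paper studies how much independence of the returns is needed to keep that process under control.

Li and Ng \cite{LiNg} solved the multi-period mean-variance problem for terminal wealth by an embedding scheme. Costa and Nabholz \cite{CN} added intertemporal restrictions, under which the portfolio is also evaluated at intermediate dates. In abstract form their model reads
\begin{align*}
(MMV\mbox{-}IR)\quad \max_{\bu}&~~\sum_{t=1}^T\big[\ell_t\E(x_t)-\rho_t\Var(x_t)\big],\\
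\mbox{s.t.}&~~x_{t+1}=x_t+\bP_t'\bu_t,\quad x_0=0,
\end{align*}
where $x_t$ is the discounted gain, $\bP_t$ is the vector of excess returns and $\bu_t$ is the portfolio. Cui, Li and Li \cite{CLL} solved this model directly by a mean-field formulation. Their solution uses only the first two moments of each $\bP_t$. About the dependence between periods, however, it assumes everything: all $T$ return vectors are jointly independent.

We recall the closest work on weakening such assumptions. Robust dynamic mean-variance models have been solved for an ambiguous covariance matrix (see Ismail and Pham \cite{IP}) and for a neighbourhood of an empirical law (see Hai et al.\ \cite{HLN}). Rujeerapaiboon et al.\ \cite{RKW} and Choi et al.\ \cite{CRJ} replaced independence by conditions on serial correlations, and studied the growth rate of fixed-mix portfolios. In probability, the usual scale between pairwise and joint independence is \textit{$k$-wise independence}, which requires any $k$ of the variables to be independent. Benjamini et al.\ \cite{BKR} studied random walks with such increments. Benjamini et al.\ \cite{BGP}, Peled et al.\ \cite{PYY} and Berend et al.\ \cite{BEKK} estimated the probability that $k$-wise independent events all occur. Those results concern fixed functions of the variables, whereas an investor can adapt to what has been observed. We know of no earlier result on the following question. What can the best policy guarantee in $(MMV\mbox{-}IR)$ when the returns are only $k$-wise independent?

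In this paper we answer the question up to constant factors, for weights and one-period Sharpe ratios that are bounded above and away from zero. Let $V_k$ be the best value that can be guaranteed over all $k$-wise independent returns with the given two moments. We prove that, uniformly in $2\le k\le T$,
\begin{align}\label{main}
V_k\asymp T^{3-\beta_k},\qquad \beta_2=\beta_3=1,\qquad \beta_k=2^{2-k}\quad(k\ge4).
\end{align}
The exponents for $k=2,3,4,5,6,\dots$ are $2,\,2,\,\frac{11}4,\,\frac{23}8,\,\frac{47}{16},\dots$, while joint independence gives $3$. Thus no fixed order of independence preserves the order of the value in \cite{CLL}, but $\log_2\log_2T$ orders do.

The exponents can be explained informally. Working off a unit deviation over $N$ periods costs about $N$, and passes a fraction $1/N$ of its square on to new deviations. The market can deliver each new deviation through a rare large return, which uses up one order of independence. When one order is left, the market can stop moving, and the deviation stays until the horizon. With $r$ orders left, the cost therefore behaves like
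\[
c_1=T,\qquad c_r=\min_N\,(N+c_{r-1}/N),
\]
which has order $T^{2^{1-r}}$. To prove that no policy does better, we extend the mean-field formulation to one with several layers, and construct a market in which every policy induces a feasible point of the layered problem. The layered policies themselves need two orders of independence per layer, so the matching policy requires a different construction, based on stopping.

The layers are those of Hoeffding's orthogonal expansion \cite{Hoeffding}. Repeated square roots of time scales, with a resulting $\log\log T$ threshold, also occur in batched bandit problems (see Perchet et al.\ \cite{PRCS}).

\section{Layered Mean-Field Formulations under Limited Independence}

The market has one riskless asset with deterministic returns and $n$ risky assets, and there are no trading constraints. The excess return vector $\bP_t$, $t=0,\dots,T-1$, has known mean $\mu_t$ and known covariance $\Sigma_t\succ0$. The one-period Sharpe ratio $\theta_t$ is given by
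\[
\theta_t^2=\mu_t'\Sigma_t^{-1}\mu_t=\frac{B_t}{1-B_t},\qquad B_t=\E(\bP_t')\E^{-1}(\bP_t\bP_t')\E(\bP_t).
\]
We discount wealth by the riskless returns, subtract the initial wealth, and absorb the discount factors into the weights and portfolios. The model of \cite{CLL} then takes the form $(MMV\mbox{-}IR)$ above, in which holding only the riskless asset has value zero. Throughout, $T\ge2$ and, for some $K\ge1$,
\begin{align}\label{assume}
K^{-1}\le \ell_t,\ \rho_t,\ \theta_t^2\le K\qquad\mbox{for all }t.
\end{align}
The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

A policy chooses $\bu_t$ as a measurable function of $\bP_0,\dots,\bP_{t-1}$ and of a random seed independent of the returns. Let $J_\Q(\bu)$ be its objective value when the returns have law $\Q$, with $J_\Q(\bu)=-\infty$ if some $x_t$ is not square integrable. Let $\mathcal M_k$ be the set of laws with the given moments under which any $k$ of the vectors $\bP_t$ are independent. The best guaranteed value is
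\[
V_k=\sup_{\bu}\ \inf_{\Q\in\mathcal M_k}J_\Q(\bu).
\]

Under joint independence, the mean-field decomposition of \cite{CLL} gives, for every policy with finite value,
\[
\Var(x_{t+1})\ge(1-B_t)\Var(x_t)+\theta_t^{-2}\big(\E(x_{t+1})-\E(x_t)\big)^2.
\]
Put $q_t=\sum_{j=t}^T\ell_j$, $p_T=\rho_T$ and $p_t=\rho_t+(1-B_t)p_{t+1}$. The optimal policy of \cite[Proposition 1]{CLL} and its value are\footnote{The benefit-to-go function in the arXiv version of \cite{CLL} shows $B_j$ where completing the square gives $B_j/(1-B_j)$. The policy is unaffected.}
\begin{align}\label{cll}
\bu_t^*=\Big[\frac{q_{t+1}}{2p_{t+1}}-(1-B_t)\big(x_t-\E(x_t)\big)\Big]\Sigma_t^{-1}\mu_t,
\qquad V_{\rm ind}=\sum_{t=1}^{T}\frac{\theta_{t-1}^2q_t^2}{4p_t}.
\end{align}
Since $1-B_t\le K/(K+1)$, we have $K^{-1}\le p_t\le K(K+1)$. Hence $V_k\le V_{\rm ind}\asymp T^3$.

We now split the deviation $x_t-\E(x_t)$ further. Fix a number of layers $d\ge1$. The state at time $t$ consists of real numbers $y_t^A$, indexed by the sets $A\subseteq\{0,\dots,t-1\}$ with $|A|\le d$. There is a real control $w_t^A$ for each such set with $|A|<d$. The layered problem is the deterministic problem
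\begin{align*}
(MF(d))\quad\max&~~\sum_{t=1}^T\Big[\ell_ty_t^\emptyset-\rho_t\sum_{A\ne\emptyset}(y_t^A)^2\Big],\\
\mbox{s.t.}&~~y_{t+1}^A=y_t^A+\theta_tw_t^A,\quad y_{t+1}^{A\cup\{t\}}=w_t^A,\qquad |A|<d,\\
&~~y_{t+1}^A=y_t^A,\qquad |A|=d,\\
&~~y_0^\emptyset=0.
\end{align*}
Here $y_t^\emptyset$ represents the mean, and $y_t^A$ represents the part of the deviation produced jointly by the periods in $A$. Acting on one layer feeds the next, and the last layer cannot be acted on. We denote the optimal value by $L_d$.

\section{Optimal Layered Policies}

Let $f_t(x,y)=(1/x+\theta_t^2/y)^{-1}$. With $p_t^{(0)}=\infty$, define for $r\ge1$ the backward recursions
\[
p_t^{(r)}=\rho_t+f_t\big(p_{t+1}^{(r)},p_{t+1}^{(r-1)}\big),\qquad p_T^{(r)}=\rho_T.
\]
In particular, $p_t^{(1)}=\sum_{j=t}^T\rho_j$.

\begin{lemma}\label{lem:order}
\sl
For $r\ge1$ and $1\le t\le T$,
\begin{align}\label{order}
\frac{(T-t+1)^{2^{1-r}}}{K(K+1)}\le p_t^{(r)}\le K(K+1)(T-t+1)^{2^{1-r}}.
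\end{align}
Moreover, $\delta_r=\max_t(p_t^{(r)}-p_t)$ satisfies $0\le\delta_r\le\frac K{K+1}\delta_{r-1}$ for $r\ge2$.
\end{lemma}

\proof The bounds (\ref{order}) are clear if $r=1$ or $t=T$. Otherwise let $m=T-t$ and $\alpha=2^{1-r}$. The function $f_t$ increases in both arguments, and for $a>0$,
\[
\rho_t+f_t(am^\alpha,am^{2\alpha})=am^\alpha+\rho_t-a\,\frac{\theta_t^2}{1+\theta_t^2m^{-\alpha}}.
\]
The last fraction lies between $1/(K+1)$ and $K$. For $a=1/(K(K+1))$ the right side is at least $am^\alpha+a\ge a(m+1)^\alpha$. For $a=K(K+1)$ it is at most $am^\alpha$. Backward induction on $t$ gives (\ref{order}).

As $f_t(x,x)=(1-B_t)x$, backward induction also gives $p_t\le p_t^{(r)}\le p_t^{(r-1)}$. Therefore $p_t^{(r)}\le\rho_t+(1-B_t)p_{t+1}^{(r-1)}$ for $t<T$. Subtracting the recursion for $p_t$ proves the last claim.
\endproof

\begin{proposition}\label{prop:layer}
\sl
The optimal value of $(MF(d))$ is
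\begin{align}\label{Ld}
L_d=\sum_{t=1}^T\frac{\theta_{t-1}^2q_t^2}{4p_t^{(d)}}\asymp T^{3-2^{1-d}}.
\end{align}
There is a portfolio policy with $J_\Q(\bu)=L_d$ for every $\Q\in\mathcal M_{2d}$. In particular, $V_k\ge L_{\lfloor k/2\rfloor}$ for $k\ge2$.
\end{proposition}

\proof We claim that the benefit-to-go at time $t$, including the time-$t$ term of the objective, is
\[
q_ty_t^\emptyset-\sum_{A\neq\emptyset}p_t^{(d+1-|A|)}(y_t^A)^2+\sum_{j=t+1}^T\frac{\theta_{j-1}^2q_j^2}{4p_j^{(d)}},
\]
where only the last sum is present at $t=0$. This holds at $t=T$. If it holds at $t+1$, the maximization at time $t$ separates over $A$.

For $A=\emptyset$ we maximize $q_{t+1}\theta_tw-p_{t+1}^{(d)}w^2$. For $0<|A|<d$ and $r=d+1-|A|$ we minimize $p_{t+1}^{(r)}(y_t^A+\theta_tw)^2+p_{t+1}^{(r-1)}w^2$. The solutions are
\[
w_t^\emptyset=\frac{\theta_tq_{t+1}}{2p_{t+1}^{(d)}},\qquad
w_t^A=-\frac{\theta_tp_{t+1}^{(r)}}{\theta_t^2p_{t+1}^{(r)}+p_{t+1}^{(r-1)}}\,y_t^A,
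\]
with values $\theta_t^2q_{t+1}^2/(4p_{t+1}^{(d)})$ and $f_t(p_{t+1}^{(r)},p_{t+1}^{(r-1)})(y_t^A)^2$. The states with $|A|=d$ do not move. This proves the claim and the equality in (\ref{Ld}). The order follows from Lemma \ref{lem:order} and $q_t\asymp T-t+1$.

Now put $\xi_t=\mu_t'\Sigma_t^{-1}(\bP_t-\mu_t)/\theta_t$, which has mean zero and variance one. Let $\xi_A=\prod_{j\in A}\xi_j$ and take
\[
\bu_t=\theta_t^{-1}\Sigma_t^{-1}\mu_t\sum_{|A|<d}w_t^A\xi_A.
\]
Then $\bP_t'\bu_t=(\theta_t+\xi_t)\sum_Aw_t^A\xi_A$, so $x_t=\sum_Ay_t^A\xi_A$. Under $2d$-wise independence the variables $\xi_A$ with $|A|\le d$ are orthonormal. Thus $\E(x_t)=y_t^\emptyset$ and $\Var(x_t)=\sum_{A\ne\emptyset}(y_t^A)^2$.
\endproof

\section{Markets That Limit Every Policy}

In this section we show that a $k$-wise independent market can confine the investor, up to a constant factor, to the value of $k-1$ layers. The market is built from two sequences of bits. The bit $z_t$ switches on a rare large return, and the bit $b_t$ switches on the risk premium.

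Let $\eta=1/(2K+1)$. Let $\nu$ be the law of independent bits $b_0,\dots,b_{T-1}$, each equal to zero with probability $\eta$. For a nonempty $A\subseteq\{0,\dots,T-1\}$, let $\nu_A^0$ be the law obtained from $\nu$ by setting $b_t=0$ for all $t>\max A$. We identify the sequence $z$ with the set $\{t:z_t=1\}$.

\begin{lemma}\label{lem:law}
\sl
Let $2\le k\le T$. For all sufficiently small $\varepsilon>0$ there is a strictly positive law $\Pi$ of $(z,b)$ with the following properties.
\begin{enumerate}
\item[(i)] The pairs $(z_t,b_t)$ are $k$-wise independent. In each pair the two bits are independent, with $\Pi(z_t=1)=\varepsilon$ and $\Pi(b_t=0)=\eta$.
\item[(ii)] As measures in $b$,
\[
\Pi(z=A,\,\cdot\,)\ge\begin{cases}\frac\eta2\,\varepsilon^{|A|}\,\nu,&|A|<k-1,\\[1mm]
\frac\eta2\,\varepsilon^{|A|}\,\nu_A^0,&|A|=k-1.\end{cases}
\]
\end{enumerate}
\end{lemma}

\proof Let $\Pi_0$ be the law under which all the bits are independent with the stated marginals. For $|S|=k-1$, let $\nu_S$ be obtained from $\nu$ by replacing all $b_t$ with $t>\max S$ by the first of them. Then $\nu_S\ge\eta\nu_S^0$. Write $[A]$ for the unit mass at $z=A$, and put
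\[
\Pi=\Pi_0+\frac{\varepsilon^{k-1}}2\sum_{|S|=k-1}\Big(\sum_{A\subseteq S}(-1)^{|S\setminus A|}[A]\Big)\otimes(\nu_S-\nu).
\]

Project the summand indexed by $S$ onto a set $F$ of at most $k$ periods. If $S\not\subseteq F$, the terms of its first factor cancel in pairs. If $S\subseteq F$, then $F$ contains at most one period after $\max S$, so $\nu_S$ and $\nu$ have the same projection. Hence $\Pi$ and $\Pi_0$ have the same projection onto $F$, and in particular the same total mass.

For $|A|\ge k$, the two measures agree on $\{z=A\}$. As $\varepsilon\downarrow0$,
\[
\varepsilon^{-|A|}\Pi(z=A,\,\cdot\,)\longrightarrow
\begin{cases}\nu,&|A|<k-1,\\ \frac12(\nu+\nu_A),&|A|=k-1.\end{cases}
\]
The sample space is finite and $\nu$ is strictly positive. So for small $\varepsilon$ the measure $\Pi$ is strictly positive and satisfies (ii).
\endproof

\begin{proposition}\label{prop:upper}
\sl
For $2\le k\le T$ there is a finitely supported, arbitrage-free $\Q\in\mathcal M_k$ such that every policy satisfies $J_\Q(\bu)\le CT^{3-\beta_k}$. The policy may depend on $\Q$.
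\end{proposition}

\proof A variance is at least the expected conditional variance given the seed. It therefore suffices to treat policies without a seed. In a finite market all their moments are finite.

Since $\mu_t\mu_t'\preceq K\Sigma_t$ and $\eta/(1-\eta)=1/(2K)$, we have
\[
\hat\Sigma_t:=\Sigma_t-\frac\eta{1-\eta}\mu_t\mu_t'\succeq\frac12\Sigma_t,\qquad
\hat\theta_t^2:=\mu_t'\hat\Sigma_t^{-1}\mu_t\in[\theta_t^2,2\theta_t^2].
\]
Let $\zeta_t$ be $\hat\Sigma_t^{1/2}$ times a vector of fair signs, all signs being independent of each other and of the bits. Put $\sigma_t=\mu_t'\hat\Sigma_t^{-1}\zeta_t/\hat\theta_t$ and $\sigma_A=\prod_{j\in A}\sigma_j$. Then
\begin{align}\label{sigma}
\E(\sigma_t)=0,\qquad\E(\sigma_t^2)=1,\qquad\E(\sigma_t\zeta_t)=\mu_t/\hat\theta_t.
\end{align}

Case 1: $k\ne3$, so that $\beta_k=2^{2-k}$. Draw $(z,b)$ from the law of Lemma \ref{lem:law}, and let $\Q$ be the law of
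\begin{align}\label{market}
\bP_t=\frac{b_t}{1-\eta}\,\mu_t+\frac{z_t}{\sqrt\varepsilon}\,\zeta_t.
\end{align}
By (i), $\Q\in\mathcal M_k$. After any history, $\bP_t$ takes each possible value of $\zeta_t$ with positive probability. These values are symmetric and span $\mathbb R^n$, so every nonzero portfolio can lose money and there is no arbitrage.

Fix a policy. For $|A|\le k-1$, define \textit{scenario $A$} by (\ref{market}) with $z=A$ and $b\sim\nu$, except that if $|A|=k-1$ the returns after $\max A$ are set to zero. All scenarios use the same $b$ and $\zeta$. Let $x_t^A$ and $\bu_t^A$ be the gain and the portfolio in scenario $A$. For $A\subseteq\{0,\dots,t-1\}$ put
\[
y_t^A=\varepsilon^{|A|/2}\,\E(\sigma_Ax_t^A),\qquad
w_t^A=\varepsilon^{|A|/2}\,\E(\sigma_A\mu_t'\bu_t^A)/\hat\theta_t.
\]

We check that these numbers obey the layered dynamics. If $|A|=k-1$, the return in period $t$ is zero, so $y_{t+1}^A=y_t^A$. If $|A|<k-1$, scenarios $A$ and $A\cup\{t\}$ coincide before period $t$, so
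\[
x_{t+1}^A=x_t^A+\frac{b_t}{1-\eta}\mu_t'\bu_t^A,\qquad
x_{t+1}^{A\cup\{t\}}=x_{t+1}^A+\varepsilon^{-1/2}\zeta_t'\bu_t^A.
\]
In the scenarios, $b_t$ and $\zeta_t$ are independent of each other and of the past. By (\ref{sigma}),
\[
y_{t+1}^A=y_t^A+\hat\theta_tw_t^A,\qquad y_{t+1}^{A\cup\{t\}}=w_t^A.
\]
Thus $(y,w)$ is feasible for $(MF(k-1))$ with $\hat\theta_t$ in place of $\theta_t$.

Let $m_t=\E_\Q(x_t)$. The events $\{z=A\}$ are disjoint. Property (ii) and the Cauchy--Schwarz inequality give
\begin{align*}
\Var_\Q(x_t)&\ge\frac\eta2\sum_A\varepsilon^{|A|}\E\big[(x_t^A-m_t)^2\big]\\
&\ge\frac\eta2\Big[(y_t^\emptyset-m_t)^2+\sum_{A\ne\emptyset}(y_t^A)^2\Big],
\end{align*}
where $A\subseteq\{0,\dots,t-1\}$ and $|A|\le k-1$. Maximizing over $m_t-y_t^\emptyset$, we obtain
\[
J_\Q(\bu)\le\sum_{t=1}^T\frac{\ell_t^2}{2\eta\rho_t}
+\sum_{t=1}^T\Big[\ell_ty_t^\emptyset-\frac{\eta\rho_t}2\sum_{A\ne\emptyset}(y_t^A)^2\Big].
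\]
The first sum is at most $CT$. The data $\ell_t$, $\eta\rho_t/2$ and $\hat\theta_t^2$ satisfy (\ref{assume}) with $2K/\eta$ in place of $K$. By Proposition \ref{prop:layer}, the second sum is at most $CT^{3-2^{2-k}}$.

Case 2: $k=3$. For fixed $\eta$, the largest probability that $T$ three-wise independent events of probability $\eta$ all occur is $(1+o(1))\eta^2/((1-\eta)T)$; see \cite[Proposition 25]{BGP}, which adapts Boros and Pr\'ekopa \cite{BP}. Averaging an extremal law with $\nu$ gives a strictly positive, three-wise independent law of $b$ under which $\{b\equiv0\}$ has probability at least $c/T$.

Take $\bP_t=b_t\mu_t/(1-\eta)+\zeta_t$. As before, this law belongs to $\mathcal M_3$ and is arbitrage-free. Given $b\equiv0$, the gain of any policy is a martingale and has mean zero. Hence $\Var_\Q(x_t)\ge c(\E_\Q(x_t))^2/T$, and each of the $T$ terms of the objective is at most $CT$.
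\endproof

\begin{remark}\label{rem:cll}
\sl
The policy (\ref{cll}) has $\inf_{\Q\in\mathcal M_{T-1}}J_\Q(\bu^*)=-\infty$. Indeed, let $\bP_t=\mu_t+\varepsilon^{-1/2}z_t\Sigma_t^{1/2}\omega_t$, with independent vectors $\omega_t$ of fair signs. Give $z$ the product Bernoulli$(\varepsilon)$ law plus $\frac12\varepsilon^{T-1}\sum_A(-1)^{T-|A|}[A]$. As in Lemma \ref{lem:law}, this is a $(T-1)$-wise independent law for small $\varepsilon$.

The gain under (\ref{cll}) is affine in each return separately, and given $z$ the returns are independent with means $\mu_t$. So the expected gains do not depend on $\varepsilon$. The term of $x_T$ involving all $T$ returns is nonzero, so the variance of $x_T$ given $z\equiv1$ is at least a fixed positive multiple of $\varepsilon^{-T}$. This event has probability at least $\varepsilon^{T-1}/2$. Hence $\Var(x_T)\to\infty$ as $\varepsilon\downarrow0$.
\end{remark}

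\section{Policies That Attain the Limit}

Propositions \ref{prop:layer} and \ref{prop:upper} match for $k=2,3$. From now on let $k\ge4$. We construct a policy that follows a linear target closely enough to match Proposition \ref{prop:upper}.

Put $R_t=\mu_t'\Sigma_t^{-1}\bP_t/\theta_t^2$ for $t<T$, and $R_t=1$ for $t\ge T$. Then $\E(R_t)=1$ and $\E(R_t^2)\le\kappa:=K+1$. Stakes $v_t$ produce the tracking error
\begin{align}\label{track}
e_{t+1}=e_t+1-v_tR_t,\qquad e_0=0.
\end{align}
The \textit{cost} of a set of dates is the sum of $e_t^2$ over those of its dates with $t\le T$.

The basic step is a \textit{stage} on an integer interval $I=[s,s+N)$. It holds the stake $(e_s+N)/N$. After each period $t$ in which it has held this stake, it makes two checks.
\begin{itemize}
\item If $|R_t|>N$, the stage has a \textit{jump} and ends at date $t+1$.
\item Otherwise, if $\sum_{j=s}^t|R_j|>2\sqrt\kappa N$, the stage \textit{halts}: it holds nothing for the rest of $I$ and makes no further checks.
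\end{itemize}
A stage without a jump is \textit{completed} and ends at date $s+N$. The dates of a stage run from $s$ up to, but not including, its end date.

For the analysis only, define
\[
Q_I=\Big(\frac1N\sum_{t\in I}(R_t-1)\Big)^2+\Big(\frac1N\sum_{t\in I}\big(|R_t|-\E|R_t|\big)\Big)^2.
\]
This is a sum of functions of at most two returns each. Consequently, for disjoint intervals and $2h$-wise independent returns,
\begin{align}\label{Qprod}
\E(Q_{I_1}\cdots Q_{I_h})=\prod_{j=1}^h\E(Q_{I_j})\le\prod_{j=1}^h\frac{2\kappa}{|I_j|}.
\end{align}

\begin{lemma}\label{lem:stage}
\sl
Let $M=2+2\sqrt\kappa$ and $H=M(|e_s|+N)$. At every date of the stage, $|e_t|\le H$. If there is a jump in period $t$, then $|e_{t+1}|\le H|R_t|/N$. If the stage halts, then $Q_I\ge1$. If it is completed, then $|e_{s+N}|\le H\min\{1,\sqrt{Q_I}\}$.
\end{lemma}

\proof Over the periods in which the stake is held, the sum of $|R_j|$ is at most $2\sqrt\kappa N$ plus its last term. That term is at most $N$ unless it is a jump. By (\ref{track}), this gives the first two claims, and also $|e_{s+N}|\le H$ for a completed stage.

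If the stage halts, then $\sum_{t\in I}(|R_t|-\E|R_t|)>\sqrt\kappa N$, so $Q_I\ge1$. If it is completed without halting, then $e_{s+N}=-(e_s+N)N^{-1}\sum_{t\in I}(R_t-1)$, whose absolute value is at most $H\sqrt{Q_I}$.
\endproof

Set $D=4M^2$, $\Lambda=\lceil D^4\rceil$ and $\Omega=8D\kappa$. For $r\ge1$ let $W_r$ be the least power of two that is at least $\Omega T^{2^{1-r}}$, and put $W=W_{k-1}$. Then
\begin{align}\label{scales}
W_1\ge T,\qquad W_{r-1}\le\frac{2W_r^2}{\Omega}\quad(r\ge2),\qquad W\asymp T^{2^{2-k}}\le T^{1/4}.
\end{align}
The policy has two modes, and starts in the ordinary mode.

\medskip
\noindent\textbf{Ordinary mode.} This mode proceeds in \textit{rounds}. A round that starts with error $e$ has as its \textit{size} $N$ the least power of two that is at least $\max\{W,|e|\}$. It holds nothing until the date is a multiple of $N$, and then runs a stage of length $N$. If the stage is completed, a new round starts. If it has a jump, a recovery of rank $k-1$ starts.

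\medskip
\noindent\textbf{Recovery mode.} A recovery of rank $r\ge2$ that starts at date $s$ uses the consecutive intervals
\[
I_i=[s_i,s_i+N_i),\qquad N_i=W_r\Lambda^i,\qquad s_0=s,\qquad s_{i+1}=s_i+N_i.
\]
At date $s_i$ it returns to the ordinary mode if $|e_{s_i}|\le N_i$. Otherwise it runs a stage on $I_i$. If that stage is completed, it goes on to $I_{i+1}$. If the stage has a jump, the recovery is replaced by a new one of rank $r-1$. A recovery of rank $1$ returns to the ordinary mode at once if $|e_s|\le W_1$, and otherwise never trades again.

\medskip
The \textit{charge} of a recovery is the cost from its start until the policy returns to the ordinary mode, plus $|e_t|^3$ if that return takes place at a date $t\le T$. It includes the lower-rank recoveries that replace it. The next lemma shows that one order of independence per rank is enough.

\begin{lemma}\label{lem:recovery}
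\sl
Fix the marginal laws of the returns. For $r,s\ge1$ there is a nonnegative function $\Gamma_r(s)$ of $(R_t)_{t\ge s}$ such that a recovery of rank $r$ started at date $s$ has charge at most $e_s^2\Gamma_r(s)$, whatever the value of $e_s$. If $(R_t)_{t\ge s}$ is $r$-wise independent with these marginals, then $\E\,\Gamma_r(s)\le CW_r$.
\end{lemma}

\proof Take $\Gamma_1(s)=4W_1$. If $|e_s|\le W_1$, the charge is at most $|e_s|^3\le W_1e_s^2$. Otherwise $|e_t|\le|e_s|+T\le2|e_s|$ at each of the at most $T$ remaining dates.

For $r\ge2$ put $\pi_i=\prod_{j<i}\min\{1,Q_{I_j}\}$ and
\begin{align}\label{Gamma}
\Gamma_r(s)=\sum_{i:\,s_i\le T}D^{i+1}\pi_iN_i
+\sum_{i:\,s_i\le T}\frac{D^{i+1}}{N_i^2}\sum_{t\in I_i}R_t^2\,\Gamma_{r-1}(t+1).
\end{align}
A stage is run on $I_i$ only if $|e_{s_i}|>N_i$, and then $H^2\le De_{s_i}^2$ in Lemma \ref{lem:stage}. So if the recovery reaches $s_i$, then $e_{s_i}^2\le D^i\pi_ie_s^2$. A stage on $I_i$ costs at most $DN_ie_{s_i}^2$, and a return at $s_i$ is charged at most $N_ie_{s_i}^2$. A jump in period $t\in I_i$ leaves $e_{t+1}^2\le D^{i+1}e_s^2R_t^2/N_i^2$. By induction on $r$, the charge is at most $e_s^2\Gamma_r(s)$.

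We next show that the first sum in (\ref{Gamma}) has expectation at most $C_1W_r$, for a constant $C_1\ge2$ depending only on $\kappa$. The terms $i=0,1$ contribute at most $(D+D^2\Lambda)W_r$. For $i\ge2$ and $r\ge4$, (\ref{Qprod}) gives
\[
\E(\pi_i)N_i\le\frac{4\kappa^2N_i}{N_{i-1}N_{i-2}}\le4\kappa^2\Lambda^{3-i},
\]
and the resulting series converges because $\Lambda\ge D^4$. For $i\ge2$ and $r=2,3$, (\ref{Qprod}) gives $\E(\pi_i)N_i\le2\kappa\Lambda$. In this case $s_i\le T$ implies $\Lambda^{i-1}\le T$, hence $D^{i-1}\le T^{1/4}\le W_r$. The geometric sum is again at most a constant times $W_r$.

We now prove $\E\,\Gamma_r(s)\le2C_1W_r$ by induction on $r$, the case $r=1$ being clear. Fix $t\ge s$ and reweight the law by the density $R_t^2/\E(R_t^2)$. Any $r-1$ later returns are independent of each other and of $R_t$. Under the new law, the sequence $(R_j)_{j>t}$ is therefore $(r-1)$-wise independent with unchanged marginals. The induction hypothesis gives
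\begin{align}\label{tilt}
\E\big[R_t^2\,\Gamma_{r-1}(t+1)\big]\le2\kappa C_1W_{r-1}.
\end{align}
By (\ref{scales}), the second sum in (\ref{Gamma}) has expectation at most
\[
2\kappa C_1W_{r-1}\sum_{i\ge0}\frac{D^{i+1}}{W_r\Lambda^i}
\le\frac{4D\kappa C_1W_{r-1}}{W_r}\le\frac{8D\kappa}{\Omega}\,C_1W_r=C_1W_r.
\]
\endproof

\begin{lemma}\label{lem:track}
\sl
For $k\ge4$ and every law in $\mathcal M_k$, the policy satisfies $\sum_{t=1}^T\E(e_t^2)\le CTW$.
\end{lemma}

\proof We count only rounds that start at a date at most $T$. In a round of size $N$ the stage begins with an error of absolute value at most $2N$, so Lemma \ref{lem:stage} applies with $H\le3MN$. In particular, the round costs at most $18M^2N^3$.

\textit{Step 1: recoveries.} A jump in period $t$ of a round leaves $|e_{t+1}|\le3M|R_t|$. Let $X$ be the total charge of the recoveries started from the ordinary mode. Then
\[
X\le9M^2\sum_{t<T}R_t^2\,\Gamma_{k-1}(t+1),
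\]
and (\ref{tilt}) with $r=k$ gives $\E(X)\le CTW$.

Call a maximal sequence of consecutive rounds with no recovery between them a \textit{run}. Let $F$ be the sum of the cubed sizes of the first rounds of all runs. A run that starts with error $e$ has first size at most $2\max\{W,|e|\}$. Each run except the first follows a recovery, which was started by a return with $|R_t|>W$ and was charged $|e|^3$. Markov's inequality and (\ref{scales}) give
\[
\E(F)\le8W^3(1+\kappa T/W^2)+8\E(X)\le CTW.
\]

\textit{Step 2: two auxiliary sums.} The stage of every round occupies a dyadic interval. For $I=[s,s+W)$ let $S_{I,t}=\sum_{j=s}^{t-1}(R_j-1)$, and put
\[
Y=\sum_I\Big(W^3Q_I+\sum_{t\in I}S_{I,t}^2\Big),
\]
summed over the dyadic intervals of length $W$ that start at a date at most $T$. Then $\E(Y)\le3\kappa W^2(T/W+1)\le CTW$.

Let $G=6M$. Let $h=2$ if $k=4,5$, and $h=3$ if $k\ge6$. A \textit{chain} is a tuple of dyadic intervals $(I_1,\dots,I_h)$ with $I_1\subseteq[0,T)$ such that, for each $j<h$,
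\begin{itemize}
\item $G^{1-h}/2\le|I_{j+1}|/|I_j|\le G$, and
\item $I_{j+1}$ is the first dyadic interval of its length that starts at or after the end of $I_j$.
\end{itemize}
Put $Z=\sum|I_1|^3Q_{I_1}\cdots Q_{I_h}$, summed over all chains. At most $CT/N$ chains have $|I_1|=N$. Since $2h\le k$, (\ref{Qprod}) yields
\[
\E(Z)\le CT\sum_{N=1,2,4,\dots;\ N\le T}N^{2-h}.
\]
For $h=3$ this is at most $CT$. For $h=2$ it is at most $CT\log(2T)$, and in that case $W\ge T^{1/8}$. In both cases $\E(Z)\le CTW$.

\textit{Step 3: long rounds.} Call a round \textit{short} if its size is $W$, and \textit{long} otherwise. Let $\Phi$ be the sum of the cubed sizes of all long rounds. Number the rounds of a run $1,2,\dots$, and in this step write $N_j$ and $I_j$ for their sizes and intervals. By Lemma \ref{lem:stage},
\begin{align}\label{ratio}
N_{j+1}\le GN_j,\qquad\mbox{and}\qquad N_{j+1}\le GN_j\sqrt{Q_{I_j}}\quad\mbox{if round $j+1$ is long.}
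\end{align}
Every long round $l$ falls into one of four classes.
\begin{enumerate}
\item[(a)] $l\le h$. Then $N_l\le G^hN_1$. These rounds contribute at most $CF$ to $\Phi$.
\item[(b)] $l>h$, and one of the previous $h$ rounds is short. Let $j$ be the last such round. By (\ref{ratio}), $Q_{I_j}\ge G^{-2}$ and $N_l\le G^hW$, so $N_l^3\le CW^3Q_{I_j}$. Each $j$ is used at most $h$ times, so these rounds contribute at most $CY$.
\item[(c)] $l>h$, the previous $h$ rounds are long, and $N_l\le N_{l-h}/2$. These rounds contribute at most $\Phi/8$.
\item[(d)] $l>h$, the previous $h$ rounds are long, and $N_l>N_{l-h}/2$. The $h$ ratios $N_{j+1}/N_j$ with $l-h\le j<l$ are at most $G$, so each exceeds $G^{1-h}/2$. Hence $(I_{l-h},\dots,I_{l-1})$ is a chain, and by (\ref{ratio}) each of its intervals has $\sqrt{Q_{I_j}}\ge G^{-h}/2$. Thus $N_l^3\le CN_{l-h}^3Q_{I_{l-h}}\cdots Q_{I_{l-1}}$. Different rounds give different chains, so these rounds contribute at most $CZ$.
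\end{enumerate}
On each path $\Phi$ is a finite sum. It follows that $\Phi\le C(F+Y+Z)$.

\textit{Step 4: short rounds.} Consider a short round that is not the first of its run. It starts at a multiple $s$ of $W$, so its stage on $I=[s,s+W)$ begins at once, with $|e_s|\le W$ and stake $v\in[0,2]$. Until the stage halts,
\[
e_t=\Big(1-\frac{t-s}W\Big)e_s-vS_{I,t}.
\]
After a halt, $e_t^2\le4M^2W^2Q_I$ by Lemma \ref{lem:stage}. The round therefore costs at most
\[
2We_s^2+8\sum_{t\in I}S_{I,t}^2+4M^2W^3Q_I.
\]
If the previous round is long, $We_s^2$ is at most its cubed size. If the previous round is short, with interval $I'$, then $We_s^2\le9M^2W^3Q_{I'}$. So these short rounds cost at most $C(\Phi+Y)$ in total.

All other rounds are first or long, and cost at most $18M^2(F+\Phi)$. The total cost is thus at most $X+C(F+Y+Z)$, whose expectation is at most $CTW$.
\endproof

\begin{proposition}\label{prop:main}
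\sl
Assume (\ref{assume}). For all $2\le k\le T$,
\[
c\,T^{3-\beta_k}\le V_k\le C\,T^{3-\beta_k},
\]
where $\beta_k$ is given in (\ref{main}) and $c,C$ depend only on $K$. If $k=k(T)$ and $T\to\infty$ with $K$ fixed, then:
\begin{enumerate}
\item[(i)] $V_k/V_{\rm ind}$ is bounded away from zero if and only if $k-\log_2\log_2T$ is bounded below;
\item[(ii)] $V_k/V_{\rm ind}\to1$ if $k-2\log_2\log_2T\to\infty$.
\end{enumerate}
\end{proposition}

\proof The upper bound is Proposition \ref{prop:upper}. For $k=2,3$ the lower bound is $V_k\ge L_1\ge cT^2$.

For $k\ge4$, use the stakes $v_t$ constructed above and take $\bu_t=Uv_t\Sigma_t^{-1}\mu_t/\theta_t^2$ with $U>0$. This policy uses only the given moments and the observed returns, and $x_t=U(t-e_t)$. Since $U|e_t|\le1+U^2e_t^2$, Lemma \ref{lem:track} gives, for every $\Q\in\mathcal M_k$,
\[
J_\Q(\bu)\ge\frac{UT^2}{2K}-KT-2KU^2\sum_{t=1}^T\E(e_t^2)\ge\frac{UT^2}{2K}-KT-CU^2TW.
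\]
Maximizing over $U$ gives $V_k\ge cT^3/W-KT$. By (\ref{scales}), this proves the lower bound once $T$ exceeds a constant depending only on $K$. For smaller $T$ it follows from $V_k\ge L_1$.

For (i), note that $V_k/V_{\rm ind}\asymp T^{-\beta_k}$, and that $\log_2(T^{\beta_k})=4\cdot2^{\log_2\log_2T-k}$ for $k\ge4$.

For (ii), let $r_0=1+\lceil\log_2\log_2T\rceil$ and $d=\lfloor k/2\rfloor$, so that $d-r_0\to\infty$. Lemma \ref{lem:order} gives $\delta_{r_0}\le2K(K+1)$ and then $\delta_d\to0$. Comparing (\ref{cll}) with (\ref{Ld}), we get $V_{\rm ind}\ge V_k\ge L_d\ge V_{\rm ind}/(1+K\delta_d)$.
\endproof

\begin{remark}
\sl
The infinite sequence of exponents depends on only two moments being known. The market (\ref{market}) uses extremely rare and large returns, whose size depends on $T$. If instead $|R_t|$ is bounded by a known constant, take $W$ to be a fixed power of two above that bound. No jump can then occur. For $k\ge6$ the proof of Lemma \ref{lem:track} gives an expected cost $O(T)$, and hence a guaranteed value of order $T^3$.
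\end{remark}

\begin{exn}
\sl
Take the three risky assets and the five periods of the example in \cite{CLL}, for which $B_t\approx0.2146$ and $\theta_t^2\approx0.2732$. Let $\ell_t=\rho_t=1$ in discounted units. The recursions give the following values.
\begin{center}
\begin{tabular}{lcccccl}
\hline
&$t=1$&$t=2$&$t=3$&$t=4$&$t=5$&Value\\
\hline
$p_t^{(1)}$&5.000&4.000&3.000&2.000&1.000&$L_1=1.024$\\
$p_t^{(2)}$&3.485&2.993&2.435&1.785&1.000&$L_2=1.329$\\
$p_t$&3.267&2.887&2.402&1.785&1.000&$V_{\rm ind}=1.378$\\
\hline
\end{tabular}
\end{center}
Suppose that we know only that any four of the five return vectors are independent. By Remark \ref{rem:cll}, the policy (\ref{cll}) then has no finite guarantee. The two-layer policy of Proposition \ref{prop:layer} earns about $96\%$ of $V_{\rm ind}$ under every such law.
\end{exn}

\section{Conclusions}

For the mean-variance model with intertemporal restrictions, with two known moments and under assumption (\ref{assume}), we have found the best guaranteed value at every order of independence $k\ge2$, up to constants that do not depend on $k$. The value obtained in \cite{CLL} keeps its order of magnitude exactly when $k\ge\log_2\log_2T-O(1)$, although the policy must be changed as soon as $k<T$. For smaller $k\ge4$, a loss by a factor of order $T^{2^{2-k}}$ cannot be avoided in the worst market, even by an investor who knows its law.

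We have not determined the leading constants. Nor do we know whether the factor $2$ in Proposition \ref{prop:main}(ii) can be replaced by $1$.

\end{document}
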